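\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\risk}[1]{\mathcal{R}_{\textnormal{#1}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\mleq}{\preccurlyeq}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\prox}{prox}

\title{Adding back the noise:\\ How many Bregman passes close the\\ performance gap in learned regularization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
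Under colored noise, a learned Tikhonov regularizer with an unweighted data term is in general worse than the best affine function of $A^Ty$. We ask whether this gap survives when the same kind of problem is solved $k$ times, with the residual added back to the data and a new regularizer learned for each pass. We show that the gap closes exactly after finitely many passes. If the noise covariance has condition number $\kappa$, then $(\frac12+o(1))\sqrt\kappa$ passes suffice in every dimension, for every injective forward operator and every signal covariance. The constant $\frac12$ is optimal, even for arbitrary convex regularizers. With fewer passes, the worst-case ratio of the risks is asymptotically the Kantorovich constant of $\kappa/(4k^2)$. For Gaussian noise and any log-concave prior, $O(\sqrt\kappa)$ convex passes reproduce the conditional mean given $A^Ty$.
\end{abstract}

\section{Introduction}

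We study supervised learning of regularizers for a linear inverse problem $y=Ax^\dag+\varepsilon$ whose noise is not white. Banert, Brauer, Lorenz and Tondji~\cite{BBLT} compared the optimal mean squared errors of several methods that use the plain data term $\frac12\norm{Ax-y}^2$. For affine maps and for Lavrentiev, quadratic and Tikhonov regularization these are ordered as
\[
\risk{Aff}\le\risk{Lav}\le\risk{Quad}\le\risk{Tikh},
\]
and colored noise opens gaps in this chain. The first gap is a loss of information: a method built on this data term sees only $A^Ty$, and $\risk{Lav}$ is the risk of the best affine function of $A^Ty$. It vanishes if $A$ is invertible. The gap between $\risk{Lav}$ and $\risk{Tikh}$ is caused by the variational structure, and it occurs even in denoising.

Our question is whether this second gap is only the price of solving the variational problem \emph{once}. A standard way to reuse a solver is to add the residual back to the data. Starting from $y_1=y$, one computes
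\begin{equation}\label{eq:scheme}
x_j=\argmin_x\ \tfrac12\norm{Ax-y_j}^2+J_j(x),\qquad y_{j+1}=y+(y_j-Ax_j)
\end{equation}
for $j=1,\dots,k$ and returns $x_k$. We call each step a \emph{pass}. Only the regularizers $J_1,\dots,J_k$ are learned, and no noise weight is used.

Let $\Gamma_k(\kappa)$ be the worst ratio between the optimal risk of $k$ Tikhonov passes and $\risk{Lav}$, over all problems of all sizes whose noise covariance has condition number at most $\kappa$. Denote the Kantorovich constant by
\[
K(t)=\frac{(1+t)^2}{4t}\quad\text{for }t\ge1,\qquad K(t)=1\quad\text{for }0<t\le1 .
\]
Our main result, Theorem~\ref{thm:main}, gives
\[
\Gamma_k(\kappa)=(1+o(1))\,K\Big(\frac{\kappa}{4k^2}\Big)\qquad\text{as }k\to\infty,\text{ uniformly in }\kappa .
\]
It also shows that the least $k$ for which $\Gamma_k(\kappa)$ is exactly $1$ is $(\frac12+o(1))\sqrt\kappa$ as $\kappa\to\infty$. The lower bound holds for all convex regularizers, whereas two passes suffice if convexity is dropped. Theorem~\ref{thm:bayes} extends the order $\sqrt\kappa$ to nonlinear Bayes estimators.

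\subsection{State of the art}

With the correct noise weight, one pass is enough. Alberti et al.~\cite{Alberti} showed that the optimal Tikhonov regularizer then yields the best affine reconstruction, and Gribonval and Machart~\cite{GM} represented the posterior mean under colored Gaussian noise as a penalized least squares estimator. The loss caused by omitting the weight is the subject of~\cite{BBLT}, which is the closest work to ours. It treats a single pass and does not bound the size of the gap.

For a fixed regularizer, \eqref{eq:scheme} is the Bregman iteration of Osher et al.~\cite{Osher}. Iterated Tikhonov regularization with a varying scalar parameter was analyzed by Hanke and Groetsch~\cite{HG}, and learned regularizers that change from step to step are common in unrolled networks~\cite{Hammernik}. Brauer et al.~\cite{Brauer} determined which denoisers arise from unrolling gradient descent for one Tikhonov functional. Those maps are symmetric, and in denoising it is symmetry that causes the gap. We know of no earlier result on the number of passes needed to make up for a missing noise weight.

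Our construction uses the fact that symmetric matrices can compose to a rotation. Ballantine~\cite{Ballantine} proved that every real matrix with positive determinant is a product of five positive definite ones. Abdelgalil and Georgiou~\cite{AG} construct factorizations of this kind plane by plane, and Lemma~\ref{lem:rotation} is a variant of their argument. Products of two positive contractions are characterized in~\cite{LPW}. Here we need nested \emph{sums} of such products, and the sharp constant requires a rotation that loses almost nothing in norm.

Section~\ref{sec:setup} describes the maps that \eqref{eq:scheme} can produce. Section~\ref{sec:simple} closes the gap with $\lceil\kappa\rceil$ passes, and Section~\ref{sec:lower} gives the lower bound. The faster construction is in Section~\ref{sec:moves} and the main theorem in Section~\ref{sec:main}. Section~\ref{sec:bayes} treats non-Gaussian priors, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results.

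\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and the spectral norm, and $\mleq$, $\prec$ for the semidefinite and definite order on symmetric matrices. A matrix $E$ with $0\mleq E\mleq I$ is a \emph{positive contraction}, and a matrix $P\mgeq I$ is a \emph{stretching}. The \emph{polar factor} of a matrix $Y$ of full column rank is $Y(Y^TY)^{-1/2}$.

A \emph{proximal map} is the map $\prox_f$ of a proper, convex, lower semicontinuous function $f$. By Moreau~\cite{Moreau}, these are exactly the $1$-Lipschitz gradients of convex functions, and $\Phi$ is a proximal map if and only if $\mathrm{id}-\Phi$ is one.

\section{Problem setup}\label{sec:setup}

We adopt the assumptions of~\cite[Theorem 5.1]{BBLT}. The matrix $A\in\RR^{m\times n}$ is injective. The random vectors $x^\dag$ and $\varepsilon$ are uncorrelated, with means $\mu$ and $0$ and positive definite covariances $\Sigma_{x^\dag}$ and $\Sigma_\varepsilon$. The risk of a reconstruction $\hat x$ is $\EE\norm{\hat x-x^\dag}^2$. The number $\risk{Lav}$ is the least risk of $(A^TA+M)^{-1}(A^Ty+Mx_0)$ over square matrices $M$ and offsets $x_0$.

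We use three classes of regularizers in \eqref{eq:scheme}.
\begin{description}
\item[Tikhonov:] $J(x)=\frac12\norm{R(x-x_0)}^2$, possibly with the constraint that $x-x_0$ lies in a subspace. Such a constraint is a limit of large penalties and does not change the optimal risk.
\item[Quadratic:] $J(x)=\frac12\scp{x-x_0}{M(x-x_0)}$ with $M$ symmetric and $A^TA+M\succ0$.
\item[Convex:] $J$ is any proper, convex, lower semicontinuous function.
\end{description}
The infima of the risk of $x_k$ over $J_1,\dots,J_k$ in these classes are denoted by $\risk{Tikh}^{(k)}$, $\risk{Quad}^{(k)}$ and $\risk{Conv}^{(k)}$.

Let $G=A^TA$ and write $A=QG^{1/2}$, so that $Q^TQ=I$. We work with
\[
u=G^{1/2}x,\qquad z=Q^Ty=u^\dag+Q^T\varepsilon,\qquad S=G^{1/2}\Sigma_{x^\dag}G^{1/2},\qquad\Sigma=Q^T\Sigma_\varepsilon Q .
\]
The extreme eigenvalues of $\Sigma$ are $\lambda_{\min}$ and $\lambda_{\max}$. Note that $\cond\Sigma\le\cond\Sigma_\varepsilon$. Finally, we define compact sets of $n\times n$ matrices by
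\[
\cW_0=\{0\},\qquad\cW_k=\{E(I+X):\ 0\mleq E\mleq I,\ X\in\cW_{k-1}\}.
\]
They increase with $k$, since $0\in\cW_1$.

\begin{lemma}[Maps produced by $k$ passes]\label{lem:nested}
The maps $z\mapsto u_k=G^{1/2}x_k$ produced by $k$ convex passes are exactly
\begin{equation}\label{eq:nested}
u_k=\Phi_k\big(z+\Phi_{k-1}(z+\dots+\Phi_1(z))\big)
\end{equation}
with proximal maps $\Phi_j$. In particular they are $k$-Lipschitz. For Tikhonov passes they are affine, and the set of their linear parts is $\cW_k$.
\end{lemma}

\begin{proof}
Put $z_j=Q^Ty_j$ and $f_j=J_j\circ G^{-1/2}$. Since $\norm{Ax-y_j}^2-\norm{u-z_j}^2$ does not depend on $x$, we have
\[
u_j=\prox_{f_j}(z_j),\qquad z_{j+1}=z+(\mathrm{id}-\prox_{f_j})(z_j).
\]
This is \eqref{eq:nested} with $\Phi_j=\mathrm{id}-\prox_{f_j}$ for $j<k$ and $\Phi_k=\prox_{f_k}$. The Lipschitz bound follows by induction.

For a regularizer with matrix $M$, the map $z_j\mapsto u_j$ has the linear part
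\begin{equation}\label{eq:N}
N=G^{1/2}(G+M)^{-1}G^{1/2}.
\end{equation}
The choices $M=R^TR$ give all invertible positive contractions $N$, and subspace constraints give the singular ones.
\end{proof}

An affine estimator of $u^\dag$ with linear part $W$ has the error covariance
\begin{align*}
\cC(W)&=(I-W)S(I-W)^T+W\Sigma W^T\\
&=\cC_*+(W-W_*)(S+\Sigma)(W-W_*)^T,
\end{align*}
where
\[
\cC_*=(S^{-1}+\Sigma^{-1})^{-1},\qquad W_*=S(S+\Sigma)^{-1}=\cC_*\Sigma^{-1}.
\]
We call $W_*$ the \emph{Wiener filter} and set $r(W)=\tr(G^{-1}\cC(W))$.

\begin{corollary}\label{cor:risk}
We have $\risk{Lav}=r(W_*)$ and $\risk{Tikh}^{(k)}=\min_{W\in\cW_k}r(W)$. The two are equal if and only if $W_*\in\cW_k$.
\end{corollary}

\begin{proof}
The risk of an affine method is $r(W)$ plus the squared norm of its mean error. If all offsets equal $\mu$, the data $A\mu$ are mapped to $\mu$, so the mean error vanishes. Moreover, $W_*$ is the unique minimizer of $r$. Being invertible, it has the form \eqref{eq:N} for some square $M$.
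\end{proof}

\section{Simulating the noise weight}\label{sec:simple}

The simplest plan is to let the first passes multiply the data by a multiple of $\Sigma^{-1}$. We use that $t\mapsto t+\dots+t^k$ maps $[0,1]$ increasingly onto $[0,k]$. Hence every $H$ with $0\mleq H\mleq kI$ can be written as
\begin{equation}\label{eq:geometric}
H=E+E^2+\dots+E^k\quad\text{with }0\mleq E\mleq I,
\end{equation}
and so $H\in\cW_k$.

\begin{theorem}[Finitely many passes suffice]\label{thm:simple}
We have $\risk{Quad}^{(2)}=\risk{Lav}$. If $k\ge\cond\Sigma$, then also $\risk{Tikh}^{(k)}=\risk{Lav}$.
\end{theorem}

\begin{proof}
Two quadratic passes have the linear part $N_2(2I-N_1)$, where by \eqref{eq:N} the matrices $N_1,N_2\succ0$ are arbitrary. The choice $N_1=2I-\lambda_{\min}\Sigma^{-1}$, $N_2=\cC_*/\lambda_{\min}$ gives $W_*$.

For the second claim write $W_*=E(I+H)$ with $E=\cC_*/\lambda_{\max}$ and $H=\lambda_{\max}\Sigma^{-1}-I$. Then $E$ is a positive contraction because $\cC_*\mleq\Sigma$, and $H\in\cW_{k-1}$ by \eqref{eq:geometric}.
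\end{proof}

\section{A lower bound for all convex regularizers}\label{sec:lower}

Set $\gamma_k=(k+\sqrt{k^2-1})^2$, so that $\gamma_k^{1/2}+\gamma_k^{-1/2}=2k$.

\begin{theorem}[Convex regularizers need many passes]\label{thm:lower}
Let $\kappa>\gamma_k$, $A=I_2$ and $\Sigma_\varepsilon=\diag(\kappa,1)$. Let $x^\dag$ and $\varepsilon$ be independent centered Gaussian vectors, where $\Sigma_{x^\dag}=a\,ee^T+a^{-1}I$ and $e=(\sqrt{\gamma_k},1)^T/\sqrt{1+\gamma_k}$. Then
\[
\liminf_{a\to\infty}\ \risk{Conv}^{(k)}\big/\risk{Lav}\ \ge\ K(\kappa/\gamma_k)>1 .
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_k$. Let $T$ be a map of the form \eqref{eq:nested} and let $W=\EE\nabla T(z)$ be its mean Jacobian. Then $\norm W\le k$, and Gaussian integration by parts gives $\EE(T(z)-Wz)z^T=0$. Since $x^\dag-W_*z$ is centered and independent of $z$,
\begin{align*}
\EE\norm{T(z)-x^\dag}^2&=r(W_*)+\EE\norm{T(z)-W_*z}^2\\
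&\ge r(W_*)+\EE\norm{Wz-W_*z}^2=r(W).
\end{align*}
With $w=W^Te$ we have $r(W)\ge\scp e{\cC(W)e}\ge a(1-\scp we)^2+\scp w{\Sigma w}$. By compactness,
\[
\liminf_{a\to\infty}\risk{Conv}^{(k)}\ge\min\{\scp w{\Sigma w}:\ \norm w\le k,\ \scp we=1\}.
\]
The vector $w_0=k(1,\sqrt\gamma)^T/\sqrt{1+\gamma}$ is feasible and has norm $k$. For $k=1$ it is the only feasible vector. For $k>1$ put $b=(\kappa-\gamma)/(\gamma-1)>0$. Then $\Sigma w_0+bw_0$ is a multiple of $e$, so every feasible $w$ satisfies
\[
\scp{\Sigma w_0}{w-w_0}=b\,(k^2-\scp{w_0}w)\ge0 .
\]
Thus $w_0$ is optimal, and the minimum is $k^2(\kappa+\gamma)/(1+\gamma)$.

On the other hand, the matrix $W_\infty=ee^T\Sigma^{-1}/\scp e{\Sigma^{-1}e}$ fixes $e$, and hence
\[
\risk{Lav}\le r(W_\infty)=\frac1{\scp e{\Sigma^{-1}e}}+O(1/a)=\frac{\kappa(1+\gamma)}{\kappa+\gamma}+O(1/a).
\]
Since $k^2=(1+\gamma)^2/(4\gamma)$, the quotient of the two limiting values is $(\kappa+\gamma)^2/(4\kappa\gamma)=K(\kappa/\gamma)$.
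\end{proof}

\section{Reaching a matrix in few passes}\label{sec:moves}

The construction of Section~\ref{sec:simple} builds a matrix of norm $\cond\Sigma$, although $\norm{W_*}$ is at most about $\frac12\sqrt{\cond\Sigma}$. We now build a symmetric matrix of about the norm of $W_*$ and rotate it into place.

It is convenient to run the recursion for $\cW_k$ backwards. A \emph{move} replaces $X$ by $X'=PX-I$ for a stretching $P$. Let $d(X)$ be the least number of moves that take $X$ to $0$, or $\infty$ if this is impossible. Since $X=P^{-1}(I+X')$, the inequality $d(X)\le k$ implies $X\in\cW_k$. We use three facts.
\begin{itemize}
\item[(M1)] If $0\prec H\mleq kI$, then $k$ moves with $P=E^{-1}$ from \eqref{eq:geometric} take $H$ to $0$.
\item[(M2)] If $X$ is invertible with polar factor $U$ and $\tau\ge\norm X$, then the move with $P=\tau(XX^T)^{-1/2}$ takes $X$ to $\tau U-I$.
\item[(M3)] The moves $P_1,\dots,P_\ell$ with product $Z=P_\ell\cdots P_1$ take $X$ to a matrix within distance $\ell\norm Z$ of $ZX$.
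\end{itemize}
For (M3), note that the result is $ZX-\sum_{j=1}^\ell Z(P_j\cdots P_1)^{-1}$ and that $\norm{P_j^{-1}}\le1$.

We identify $\RR^2$ with $\mathbb C$ and write $[a,b]$ for the real linear map $\omega\mapsto a\omega+b\bar\omega$. Then
\[
[a,b][a',b']=[aa'+b\overline{b'},\,ab'+b\overline{a'}],\qquad\det[a,b]=|a|^2-|b|^2 .
\]
For real $a$ the map is symmetric with eigenvalues $a\pm|b|$. Consequently, if $\det[a,b]>0$, its polar factor is the rotation by $\arg a$. For $h>0$ the map $P_{h,\psi}=[1+h,he^{i\psi}]$ is a stretching of norm $1+2h$, and the first component of $P_{h,\psi}P_{h,0}$ is $(1+h)^2+h^2e^{i\psi}$. This gives a fourth fact.
\begin{itemize}
\item[(M4)] Every rotation by an angle $\varphi$ with $|\varphi|\le\arcsin\big(h^2/(1+h)^2\big)$ is the polar factor of $P_{h,\psi}P_{h,0}$ for some $\psi$.
\end{itemize}

\begin{lemma}[Rotations at constant cost]\label{lem:rotation}
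Let $c_0=49^6$. For every $U\in\mathrm{SO}(n)$, the matrix $c_0U$ is a product of $18$ stretchings.
\end{lemma}

\begin{proof}
Write $U=U_0^6$, where $U_0$ is an orthogonal direct sum of plane rotations by angles of modulus at most $\pi/6$ and possibly a $1\times1$ block $1$. Since $9/16>1/2$, fact (M4) shows that each of these rotations is the polar factor of some $Y=P_{3,\psi}P_{3,0}$. As $\norm Y\le49$, the matrix $49(YY^T)^{-1/2}$ is a stretching, and its product with $Y$ is $49$ times the rotation. On a $1\times1$ block we use the factors $1,1,49$. Thus $49U_0$ is a product of three stretchings.
\end{proof}

The next lemma turns approximate constructions into exact ones. For $0<h\le1$ put $\delta_h=h^2/(2(1+h)^2)\le1/8$.

\begin{lemma}[Almost symmetric matrices]\label{lem:correction}
Let $X=H^{1/2}(I+\Delta)H^{1/2}$ with $H\succ0$ and $\norm\Delta\le\delta_h$. Then $d(X)\le(1+2h)^2\norm X+58$.
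\end{lemma}

\begin{proof}
Let $U$ be the polar factor of $X$, and let $Uv=e^{i\varphi}v$ with $0\ne v\in\mathbb C^n$. Then $v^*Xv=e^{i\varphi}v^*(X^TX)^{1/2}v$, while $|v^*Xv-v^*Hv|\le\delta_h\,v^*Hv$. Hence $\cos\varphi>0$ and $|\sin\varphi|\le\delta_h$. So $U$ is an orthogonal direct sum of plane rotations by such angles and of $1\times1$ blocks $1$.

Put $\tau=\max\{\norm X,6\}$ and move to $\tau U-I$ by (M2). On each plane this matrix is $[\zeta,0]$ with $\zeta=\tau e^{i\varphi}-1$. We have
\[
\operatorname{Re}\zeta>0,\qquad\tau-1\le|\zeta|\le\tau,\qquad|\operatorname{Im}\zeta|\le\tau\delta_h\le2\delta_h|\zeta| .
\]
By (M4) we can choose $\psi$ such that $Y=P_{h,\psi}P_{h,0}[\zeta,0]$ has polar factor $I$. Then $Y$ is symmetric and $(\tau-1)I\mleq Y\mleq(1+2h)^2\tau I$. The two moves $P_{h,0}$ and $P_{h,\psi}$ take $[\zeta,0]$ to
\[
Y-P_{h,\psi}-I .
\]
This matrix is again symmetric, with eigenvalues in $[\tau-5,(1+2h)^2\tau]$. On a $1\times1$ block, two moves with $P=1$ give $\tau-3$. We make these moves on all blocks simultaneously and finish with (M1). Therefore
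\[
d(X)\le3+\lceil(1+2h)^2\tau\rceil\le(1+2h)^2\norm X+58 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:general}
There is an absolute constant $C_0$ such that $d(X)\le C_0(1+\norm X)$ for every matrix $X$ with $\det X>0$.
\end{corollary}

\begin{proof}
Use (M2) with $\tau=\max\{\norm X,152\}$, followed by $18$ moves with product $c_0U^T$. By (M3) the result is $c_0\tau(I+\Delta)$ with $\norm\Delta\le19/\tau\le\delta_1$. Apply Lemma~\ref{lem:correction} with $h=1$.
\end{proof}

To remove the constant $C_0$ we use that the square of a Wiener filter obeys the same norm bound as the filter itself. For such a matrix, the left and right singular vectors of the large singular values are almost orthogonal to each other. Each large direction can then be turned in a plane whose other direction is small, and the small direction absorbs the cost.

\begin{theorem}[Matrices with a small square]\label{thm:depth}
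For every $\eta>0$ there is $t_0$, independent of $n$, with the following property. If $t\ge t_0$ and $W\in\RR^{n\times n}$ satisfies $\det W>0$, $\norm W\le t$ and $\norm{W^2}\le t$, then $d(W)\le(1+\eta)t$.
\end{theorem}

\begin{proof}
Fix $h\in(0,1]$ with $(1+2h)^2(1+h)^2<1+\eta$. All constants in $O(\cdot)$, and the meaning of ``$t$ large'', depend only on $h$.

\emph{Step 1: a quarter turn in the plane.} Let $u,v$ be an orthonormal basis of $\RR^2$. We construct a product $Z$ of stretchings with
\begin{equation}\label{eq:Z}
Zu=av,\qquad Zv=-\lambda u+\nu v,
\end{equation}
where $1\le a\le1+h$, $\lambda\ge1$ and $|\nu|\sqrt{c_0/\lambda}\le\delta_h/2$. We turn $u$ in many small steps, as in the quantum Zeno effect. For an integer $q\ge2$ let
\[
\alpha=\frac\pi{2q},\qquad p_j=\cos(j\alpha)u+\sin(j\alpha)v,\qquad w_j=\frac{p_j}{\cos^2\alpha}-p_{j-1}.
\]
Then $\scp{w_j}{p_{j-1}}=1/\cos\alpha-1>0$. So $I+w_jw_j^T/\scp{w_j}{p_{j-1}}$ is a stretching, and it maps $p_{j-1}$ to $p_j/\cos^2\alpha$. The product of these $q$ stretchings maps $u$ to $av$ with $a=(\cos\alpha)^{-2q}$, and we fix $q$ so large that $a\le1+h$. Since the product has positive determinant, it maps $v$ to $-\lambda'u+\nu v$ with $\lambda'>0$. One more stretching, which fixes $v$ and multiplies $u$ by a large number, gives \eqref{eq:Z}. From now on $Z$ is fixed, and we put
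\[
s=t/(c_0\lambda).
\]

\emph{Step 2: separating the large singular vectors.} Let $W=UDV^T$ be a singular value decomposition, with columns $u_i$, $v_i$ and singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Let $\ell\ge0$ be the number of $\sigma_i$ that exceed $s$. Split $U=[U_1,U_2]$ and $V=[V_1,V_2]$ after $\ell$ columns, and let $D_1=\diag(\sigma_1,\dots,\sigma_\ell)$. From $U_1^TW^2V_1=D_1V_1^TU_1D_1$ we get
\[
\norm{V_1^TU_1}\le\rho:=t/s^2=O(1/t).
\]
Let $t$ be so large that $\rho<1/6$. If a matrix is within distance $\theta<1$ of a matrix with orthonormal columns, then its singular values lie in $[1-\theta,1+\theta]$, so its polar factor is within $2\theta$ of that matrix. Thus the polar factor $\tilde V_1$ of $(I-U_1U_1^T)V_1$ satisfies
\[
U_1^T\tilde V_1=0,\qquad\norm{\tilde V_1-V_1}\le2\rho .
\]
It follows that $\norm{\tilde V_1^TV_2}\le2\rho$, so the polar factor $\tilde V_2$ of $(I-\tilde V_1\tilde V_1^T)V_2$ is within $4\rho$ of $V_2$. The matrix $\tilde V=[\tilde V_1,\tilde V_2]$, with columns $\tilde v_i$, is orthogonal and satisfies $\norm{\tilde V-V}\le6\rho<1$. Hence $\det\tilde V=\det V$, and this equals $\det U$ because $\det W>0$.

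Let $\tilde D=\diag(\max\{\sigma_i,s\})$. The move with $P=U\tilde DD^{-1}U^T$ takes $W$ to
\[
U\tilde DV^T-I=X_1+O(1),\qquad\text{where } X_1=U\tilde D\tilde V^T .
\]
Indeed, the error has norm at most $6\rho t+1$.

\emph{Step 3: aligning the small part.} The planes $\operatorname{span}(u_i,\tilde v_i)$, $i\le\ell$, are mutually orthogonal. Define $T\in\mathrm{SO}(n)$ by $T\tilde v_i=u_i$ and $Tu_i=-\tilde v_i$ for $i\le\ell$, and as the identity on the orthogonal complement of these planes. The matrix $T\tilde VU^T\in\mathrm{SO}(n)$ fixes $u_1,\dots,u_\ell$. It therefore restricts to a rotation of $\operatorname{span}(u_{\ell+1},\dots,u_n)$. Lemma~\ref{lem:rotation}, applied on this subspace, gives a product $Z_1$ of $18$ stretchings with
\[
Z_1u_i=u_i\quad(i\le\ell),\qquad Z_1u_i=c_0T\tilde v_i\quad(i>\ell).
\]
So $Z_1X_1$ maps $\tilde v_i$ to $\sigma_iu_i$ for $i\le\ell$, and it equals $c_0sT$ on the orthogonal complement of $\tilde v_1,\dots,\tilde v_\ell$. In particular it maps $u_i$ to $-c_0s\tilde v_i$ for $i\le\ell$.

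\emph{Step 4: turning the large part.} Let $Z_2$ act as $Z$ on each plane, with $(u,v)=(u_i,\tilde v_i)$, and as the identity on the complement of the planes. Then $Y=Z_2Z_1X_1$ equals $c_0sI$ on this complement, and
\[
Y\tilde v_i=a\sigma_i\tilde v_i,\qquad Yu_i=tu_i-c_0s\nu\,\tilde v_i\qquad(i\le\ell).
\]
Let $H$ be the matrix obtained by deleting the terms with $\nu$. It is symmetric with $sI\mleq H\mleq(1+h)tI$, and
\[
\norm{H^{-1/2}(Y-H)H^{-1/2}}\le\frac{c_0s|\nu|}{\sqrt{st}}=|\nu|\sqrt{c_0/\lambda}\le\delta_h/2 .
\]

The product $Z_2Z_1$ has $O(1)$ factors and norm $O(1)$. By Step 2 and (M3), a total of $O(1)$ moves take $W$ to a matrix $X=Y+O(1)$. Since $H\mgeq sI$ and $s$ is proportional to $t$, for large $t$ we have $X=H^{1/2}(I+\Delta)H^{1/2}$ with $\norm\Delta\le\delta_h$. In particular $\norm X\le(1+h)^2t$. Lemma~\ref{lem:correction} gives
\[
d(W)\le(1+2h)^2(1+h)^2t+O(1),
\]
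which is at most $(1+\eta)t$ for large $t$.
\end{proof}

\section{The worst-case gap after $k$ passes}\label{sec:main}

Recall that
\[
\Gamma_k(\kappa)=\sup\ \risk{Tikh}^{(k)}\big/\risk{Lav},
\]
where the supremum runs over all $m$, $n$, $A$, $\Sigma_{x^\dag}$ and all $\Sigma_\varepsilon$ with $\cond\Sigma_\varepsilon\le\kappa$. By Corollary~\ref{cor:risk}, $\Gamma_k(\kappa)=1$ if and only if $\cW_k$ contains every Wiener filter with $\cond\Sigma\le\kappa$, in every dimension. Let $\kappa_k$ be the supremum of these $\kappa$. It is finite by Theorem~\ref{thm:lower}, and it is attained because $\cW_k$ is closed.

\begin{theorem}[Sharp worst-case gap]\label{thm:main}
For all $k\ge1$ and $\kappa\ge1$ we have $k\le\kappa_k\le\gamma_k<4k^2$ and
\begin{equation}\label{eq:sandwich}
K(\kappa/\gamma_k)\le\Gamma_k(\kappa)\le K(\kappa/\kappa_k).
\end{equation}
Moreover, $\kappa_k/(4k^2)\to1$ as $k\to\infty$. Consequently:
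\begin{enumerate}
\item $\Gamma_k(\kappa)/K\big(\kappa/(4k^2)\big)\to1$ as $k\to\infty$, uniformly in $\kappa$.
\item The least $k$ with $\Gamma_k(\kappa)=1$ is $(\frac12+o(1))\sqrt\kappa$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:simple} gives $\kappa_k\ge k$. Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:sandwich}, and hence $\kappa_k\le\gamma_k$.

For the limit, write $W_*=\Sigma^{1/2}E\Sigma^{-1/2}$ with $E=\Sigma^{-1/2}\cC_*\Sigma^{-1/2}$. Then $0\prec E\prec I$, so $\det W_*>0$, and for $j=1,2$
\[
\norm{2W_*^j-I}=\norm{\Sigma^{1/2}(2E^j-I)\Sigma^{-1/2}}\le\sqrt{\cond\Sigma}.
\]
Given $\eta>0$, let $k$ be so large that $t=k/(1+\eta)\ge\max\{t_0,1\}$. If $\cond\Sigma\le(2t-1)^2$, then $\norm{W_*}\le t$ and $\norm{W_*^2}\le t$, and Theorem~\ref{thm:depth} yields $W_*\in\cW_k$. Thus $\kappa_k\ge(2k/(1+\eta)-1)^2$ for large $k$, which proves $\kappa_k/(4k^2)\to1$.

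For the upper bound in \eqref{eq:sandwich} it suffices to consider a problem with $\cond\Sigma=\kappa>\kappa_k$, since $K$ is nondecreasing. We use the Wiener filter of a flatter noise covariance. Its risk is estimated by the classical argument behind the matrix Kantorovich inequality, cf.~\cite{MO}.

Let $\Sigma'=c\Sigma^p$ with $p=\log\kappa_k/\log\kappa$, so that $\cond\Sigma'=\kappa_k$. Choose $c>0$ such that the spectrum of $\Sigma'^{-1}\Sigma$ lies in $[1-\theta,1+\theta]$, where $(1+\theta)/(1-\theta)=\kappa/\kappa_k$. Then $1/(1-\theta^2)=K(\kappa/\kappa_k)$. Put
\[
B=S^{-1}+\Sigma'^{-1},\qquad Y=S^{-1}+(1-\theta^2)\Sigma^{-1},\qquad W=B^{-1}\Sigma'^{-1}.
\]
By the definition of $\kappa_k$ we have $W\in\cW_k$. The matrices $\Sigma$ and $\Sigma'$ commute, and $\xi+(1-\theta^2)/\xi\le2$ for $|\xi-1|\le\theta$. Therefore
\[
B\,\cC(W)\,B=S^{-1}+\Sigma'^{-1}\Sigma\Sigma'^{-1}\mleq2B-Y\mleq BY^{-1}B,
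\]
where the last step is $(B-Y)Y^{-1}(B-Y)\mgeq0$. Hence $\cC(W)\mleq Y^{-1}\mleq\cC_*/(1-\theta^2)$, and $r(W)\le K(\kappa/\kappa_k)\,r(W_*)$.

Claim 1 follows from \eqref{eq:sandwich} and the limit, because $K(t)\le K(bt)\le bK(t)$ for $t>0$ and $b\ge1$. Claim 2 follows because $\Gamma_k(\kappa)=1$ is equivalent to $\kappa\le\kappa_k$.
\end{proof}

\section{Learning the posterior mean}\label{sec:bayes}

In this section $\varepsilon$ is Gaussian and independent of $x^\dag$. We assume that for some $\beta\ge1$
\begin{equation}\label{eq:beta}
\Cov(u^\dag\mid z)\mleq\beta\Sigma\qquad\text{for all }z .
\end{equation}
This holds with some finite $\beta$ whenever $x^\dag$ is bounded. It holds with $\beta=1$ whenever $x^\dag$ has a log-concave density: by Brascamp and Lieb~\cite{BL}, a probability density that is a log-concave function times a Gaussian density with covariance $\Sigma$ has covariance at most $\Sigma$.

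The target is now $\EE(x^\dag\mid A^Ty)$, the best of all functions of $A^Ty$. For invertible $A$ it is the posterior mean. We first show how to cancel the copies of $z$ that \eqref{eq:nested} adds in every pass.

\begin{lemma}[Cancellation]\label{lem:cancel}
There are absolute constants $\ell_0$ and $c_1>0$ with the following property. For every $n\ge2$ there are positive contractions $E_1,\dots,E_{\ell_0}$ such that, for all $z$, the composition of the maps $p\mapsto E_j(z+p)$ is $p\mapsto Fp-z$. Here $F=E_{\ell_0}\cdots E_1$ has positive determinant and smallest singular value at least $c_1$.
\end{lemma}

\begin{proof}
If moves $P_1,\dots,P_{\ell_0}$ take $-I$ to $0$, then the matrices $E_j=P_{\ell_0+1-j}^{-1}$ give a composition of the stated form. So it is enough to take $-I_2$ and $-I_3$ to $0$ in the same number of moves. Direct sums of these two fixed sequences then cover every $n\ge2$.

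In a sequence of moves that ends in $0$, the matrix before the last move is an invertible positive contraction. By (M1) the sequence can be prolonged to any greater length, and the matrix $E$ before the last move then satisfies $0\prec E\prec I$. It therefore remains to show that $d(-I_2)$ and $d(-I_3)$ are finite.

For $-I_2$ this is Corollary~\ref{cor:general}. For $-I_3$, apply all but the last move of a prolonged sequence for $-I_2$ to the first two coordinates, with $P=1$ on the third. We arrive at $\diag(E,b)$, where $b<0$ and $E$ has eigenvalues $e_1,e_2\in(0,1)$. The move that stretches the second eigenvector by $2/e_2$ produces the eigenvalues $e_1-1$, $1$ and $b-1$. Their product is positive, so Corollary~\ref{cor:general} applies.
\end{proof}

\begin{theorem}[Exact Bayes estimation]\label{thm:bayes}
There is an absolute constant $C$ such that, under \eqref{eq:beta}, some scheme \eqref{eq:scheme} with
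\[
k\le\min\big\{\lceil\beta\cond\Sigma\rceil,\ C\beta\sqrt{\cond\Sigma}\,\big\}
\]
convex passes returns $x_k=\EE(x^\dag\mid A^Ty)$. All of its regularizers but one are Tikhonov regularizers that depend only on $A$, $\Sigma_\varepsilon$ and $\beta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nested} we have to write $g(z)=\EE(u^\dag\mid z)$ in the form \eqref{eq:nested}. Differentiating Bayes' formula gives the standard identity $\nabla g(z)=\Cov(u^\dag\mid z)\Sigma^{-1}$. A smooth map whose Jacobian is everywhere a positive contraction is a proximal map.

For the first bound let $k=\lceil\beta\cond\Sigma\rceil$ and $V=\beta\lambda_{\max}\Sigma^{-1}$. Then $V-I\in\cW_{k-1}$ by \eqref{eq:geometric}, so $k-1$ linear passes provide the argument $Vz$ for $\Phi_k$. The map $\Phi_k=g\circ V^{-1}$ has the Jacobian $\Cov(u^\dag\mid z)/(\beta\lambda_{\max})$ at $Vz$, which is a positive contraction. For $n=1$ we have $\cond\Sigma=1$, and this also proves the second bound.

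Now let $n\ge2$ and take $F$ from Lemma~\ref{lem:cancel}. For positive definite $B$ and $B'$, the equation $EBE=B'$ has the positive definite solution $E=B^{-1/2}(B^{1/2}B'B^{1/2})^{1/2}B^{-1/2}$. So there is $E\succ0$ such that $L=EF$ satisfies
\[
LL^T=EFF^TE=c\Sigma,\qquad c=c_1^2/\lambda_{\max}.
\]
From $c_1^2E^2\mleq EFF^TE\mleq c_1^2I$ we see that $E$ is a positive contraction. Furthermore, $\det L>0$, $\norm L\le1$ and $\norm{L^{-1}}=\sqrt{\cond\Sigma}/c_1$.

Put $V=2\beta L^{-1}$ and $\Phi=L^{-1}\circ g\circ V^{-1}$. Since $\Sigma^{-1}L=cL^{-T}$,
\[
\nabla\Phi(Vz)=\frac c{2\beta}\,L^{-1}\Cov(u^\dag\mid z)\,L^{-T}.
\]
This matrix is symmetric, and by \eqref{eq:beta} it lies between $0$ and $\frac12I$. So $\Phi$ is a proximal map. Also $V-I=V(I-V^{-1})$ has positive determinant, because $\norm{V^{-1}}\le\frac12$.

We evaluate \eqref{eq:nested} from the inside. By Corollary~\ref{cor:general}, at most $C_0(2+\norm V)$ linear passes produce $(V-I)z$. One pass with $\Phi$ gives $\Phi(Vz)=L^{-1}g(z)$. The $\ell_0$ passes of Lemma~\ref{lem:cancel} turn this into $FL^{-1}g(z)-z$. A last pass with $E$ gives $EFL^{-1}g(z)=g(z)$. The number of passes is at most $C_0(2+2\beta\sqrt{\cond\Sigma}/c_1)+\ell_0+2$.
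\end{proof}

The priors in Theorem~\ref{thm:lower} are Gaussian, so the order $\sqrt{\cond\Sigma}$ is optimal in the class of log-concave priors.

\section{Discussion}\label{sec:discussion}

Roughly speaking, Theorem~\ref{thm:main} says:
\begin{quote}
In the worst case, $k$ unweighted passes have the same effect as dividing the condition number of the noise by $4k^2$.
\end{quote}
As in~\cite{BBLT}, the optimal regularizers depend on the noise through the risk that is minimized. The point is that the solver needs no noise weight. The details of the scheme matter, as the following observations show. In the last two we use that, for $S=a\,ee^T+a^{-1}I$ and $a\to\infty$, the Sherman--Morrison formula gives $W_*\to W_\infty=ee^T\Sigma^{-1}/\scp e{\Sigma^{-1}e}$.
\begin{itemize}
\item \emph{The Tikhonov regularizers have to change.} If the same one is used in all passes, the linear part is $I-(I-N)^k$. This is a positive contraction, so one pass does equally well.
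\item \emph{Updating the offset is not enough.} Instead of adding back the residual, one could keep the data and use $x_{j-1}$ as the offset of the $j$-th Tikhonov regularizer. Then $I-W$ is a product of positive contractions, so $\norm{I-W}\le1$. If $e$ is not an eigenvector of $\Sigma$, then $I-W_\infty$ is an oblique projection and has norm greater than $1$. Hence, whenever $\cond\Sigma>1$, there are signals for which this variant leaves a gap that is bounded below uniformly in $k$.
\item \emph{Two passes suffice exactly up to $\kappa_2=2$.} If $W_\infty=E_2(I+E_1)$, then $E_2$ is a multiple of $ee^T$, so $\Sigma^{-1}e$ is parallel to $(I+E_1)e$. By Kantorovich's inequality, the largest angle between $e$ and $He$ over all $e$ is $\arccos K(\cond H)^{-1/2}$ for $H\succ0$. As $\cond(I+E_1)\le2$, we get $\kappa_2\le2$. Theorem~\ref{thm:simple} gives equality.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

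The gap between learned Tikhonov and Lavrentiev regularization disappears when the residual is added back often enough. Two passes suffice with quadratic regularizers that need not be convex, while Tikhonov regularizers need $(\frac12+o(1))\sqrt\kappa$ passes in the worst case. The gap between $\risk{Lav}$ and $\risk{Aff}$ is not affected, since no pass sees the part of the data outside the range of $A$.

Our results concern optimal risks and do not address training from finitely many samples. The constants in Section~\ref{sec:moves} are large, so for moderate $\kappa$ the explicit scheme with $\lceil\kappa\rceil$ passes is the better of our two constructions. We have not determined $\kappa_k$ exactly for $k\ge3$, and we do not know whether the constant $\frac12$ remains valid for all log-concave priors.

\begin{thebibliography}{99}

\bibitem{AG} M.~Abdelgalil and T.~T. Georgiou. On the factorization of matrices into products of positive definite ones. arXiv:2507.12560, 2025.

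\bibitem{Alberti} G.~S. Alberti, E.~De~Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. \emph{Advances in Neural Information Processing Systems}, 34:25205--25216, 2021.

\bibitem{Ballantine} C.~S. Ballantine. Products of positive definite matrices. III. \emph{Journal of Algebra}, 10(2):174--182, 1968.

\bibitem{BBLT} S.~Banert, C.~Brauer, D.~Lorenz, and L.~Tondji. Why the noise model matters: A performance gap in learned regularization. arXiv:2510.12521, 2025.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

\bibitem{Brauer} C.~Brauer, N.~Breustedt, T.~de~Wolff, and D.~A. Lorenz. Learning variational models with unrolling and bilevel optimization. \emph{Analysis and Applications}, 22(3):569--617, 2024.

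\bibitem{GM} R.~Gribonval and P.~Machart. Reconciling ``priors'' \& ``priors'' without prejudice? \emph{Advances in Neural Information Processing Systems}, 26:2193--2201, 2013.

\bibitem{Hammernik} K.~Hammernik, T.~Klatzer, E.~Kobler, M.~P. Recht, D.~K. Sodickson, T.~Pock, and F.~Knoll. Learning a variational network for reconstruction of accelerated MRI data. \emph{Magnetic Resonance in Medicine}, 79(6):3055--3071, 2018.

\bibitem{HG} M.~Hanke and C.~W. Groetsch. Nonstationary iterated Tikhonov regularization. \emph{Journal of Optimization Theory and Applications}, 98(1):37--53, 1998.

\bibitem{LPW} C.-K. Li, D.~C. Pelejo, and K.-Z. Wang. Product of two positive contractions. arXiv:1512.05384, 2015.

\bibitem{MO} A.~W. Marshall and I.~Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Mathematicae}, 40:89--93, 1990.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

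\bibitem{Osher} S.~Osher, M.~Burger, D.~Goldfarb, J.~Xu, and W.~Yin. An iterative regularization method for total variation-based image restoration. \emph{Multiscale Modeling \& Simulation}, 4(2):460--489, 2005.

\end{thebibliography}

\end{document}
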